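# Tensorization of Network Maximal Correlation and a Sharp Lower Bound for the Grothendieck Constant of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal correlation of two random variables does not grow when they are replaced by many independent copies. We study this question for Network Maximal Correlation (NMC) on a graph $G$. The many-copy limit is a single-letter semidefinite program. On every network that is dense, is edge-transitive or has a hub, we show that the number of copies needed to come within a constant factor of this limit is $\Theta(\log\bar\vartheta(G))$, where $\bar\vartheta(G)$ is the Lovász number of the complement. For binary variables, the worst ratio between the limit and the one-copy value is the Grothendieck constant $K(G)$ of the graph, which is now known to have no growing lower bound in terms of $\bar\vartheta(G)$. We prove that every graph satisfies $K(G)\ge c\sqrt{\log\chi_v(G)}$, where $\chi_v$ is the vector chromatic number, and that this order is optimal.

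## 1 Introduction

A measure of dependence is especially useful in information theory when collecting more samples cannot increase it. The standard example is the maximal correlation of Hirschfeld, Gebelein and Rényi [1], the largest Pearson correlation between a function of $X_1$ and a function of $X_2$. Witsenhausen [2] proved that it is unchanged when each function may read any number of independent copies of its variable. This property is called *tensorization*.

Feizi, Makhdoumi, Duffy, Kellis and Médard [3] extended maximal correlation to variables placed on a graph. Throughout, $G=(V,E)$ is a finite simple graph with at least one edge, and $X=(X_i)_{i\in V}$ is a family of nonconstant random variables with finite alphabets.

**Definition 1 (Network Maximal Correlation [3]).** The NMC of $X$ on $G$ is
$$\rho_G(X)=\max\sum_{ij\in E}\mathbb E[\phi_i(X_i)\phi_j(X_j)],$$
where each $\phi_i(X_i)$ has mean zero and variance one.

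The algorithms in [3] find local optima, and tensorization is not considered there. The two issues are linked. We will see that the many-copy limit can be computed efficiently, so the failure of tensorization is exactly the error of a convex relaxation of NMC.

**Definition 2 (Tensorization gap and block length).** Let $\rho_G^{(k)}(X)$ be the NMC when node $i$ observes its coordinate in $k$ independent copies of $X$, and let $\rho_G^{(\infty)}=\sup_k\rho_G^{(k)}$. The *gap* $\tau_k(G)$ is the least $\tau$ such that $\rho_G^{(\infty)}(X)\le\tau\rho_G^{(k)}(X)$ for all $X$. The *block length* $k_\epsilon(G)$ is the least $k$ with $\tau_k(G)\le1+\epsilon$.

By quantization, allowing continuous variables does not change these quantities.

For binary variables, $\tau_1(G)$ turns out to be the Grothendieck constant $K(G)$ of Alon, Makarychev, Makarychev and Naor [4], and $\tau_k(G)$ its rank-$k$ version [5]. Improving a bound of Kashin and Szarek [6] for complete graphs, Alon et al. proved
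$$c\log\omega(G)\le K(G)\le C\log\bar\vartheta(G),$$
where $\omega$ is the clique number. They asked what lower bound $\bar\vartheta$ guarantees. Alon and Berger [7] treated random and pseudo-random graphs, and Laurent and Varvitsiotis [8] computed $K$ for special classes. Two recent preprints answer the question negatively: $K$ can be $o(\log\bar\vartheta)$ [9], and it can even stay bounded as $\bar\vartheta\to\infty$ [10]. To our knowledge, the earlier general criteria for $K(G)$ to be large require a large clique or a random-like subgraph.

In Section 2, we identify $\rho_G^{(\infty)}$ with a semidefinite program and list the graphs on which NMC tensorizes exactly. The program is the relaxation of multiset canonical correlation studied by Rupnik et al. [11]. On complete graphs, its tensorization is closely related to that of the maximal correlation ribbon of Beigi and Gohari [12].

In Section 3, we give our first main result. Every graph satisfies $K(G)\ge c\sqrt{\log\chi_v(G)}$, and a construction shows that no larger order is possible. Thus the question of [4] has a positive answer, with an exact rate, once $\bar\vartheta$ is replaced by its one-sided variant $\chi_v$.

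In Section 4, we give our second main result. The same lower bound holds with $\bar\vartheta$ itself on dense graphs, and it holds for $\tau_k$ on every network with a *hub*, a node adjacent to all others.

In Section 5, we deduce that the block length of these networks is $\Theta(\log\bar\vartheta)$, and we derive consequences for graphs with small Grothendieck constant. The main proofs are collected in Section 6.

## 2 NMC of Independent Copies

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### 2.1 Review of Vector Colorings and Grothendieck's Inequality

The number $\bar\vartheta(G)$ is the least $t\ge2$ for which there are unit vectors $w_i$ with $\langle w_i,w_j\rangle=-1/(t-1)$ on every edge. Replacing the equality by $\le$ defines $\chi_v(G)$ [13]. We have $\omega\le\chi_v\le\bar\vartheta\le\chi$, where $\chi$ is the chromatic number. By duality [14], [15],
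$$\bar\vartheta(G)=\max\{\mathbf 1^TB\mathbf 1:\ B\succeq0,\ \operatorname{tr}B=1,\ B_{ij}=0\text{ for distinct nonadjacent }i,j\},\tag{1}$$
and $\chi_v(G)$ is the same maximum over entrywise nonnegative $B$. Joining a new independent set to all vertices of $G$ increases $\bar\vartheta$ by one.

A random hyperplane turns unit vectors $w_i$ into signs $\sigma_i$ with
$$\mathbb E\,\sigma_i\sigma_j=\tfrac2\pi\arcsin\langle w_i,w_j\rangle.\tag{2}$$

Grothendieck's constant is less than $2$ [16]. We use this in the following dual form. For finite families $a_p,b_q$ in the unit ball of a Hilbert space, there are $[-1,1]$-valued random variables $A_p,B_q$ with
$$\mathbb E\,A_pB_q=\tfrac12\langle a_p,b_q\rangle\quad\text{for all }p,q.\tag{3}$$

### 2.2 A Single-Letter Formulation

Let $Q$ be a family of matrices $Q_{ij}=Q_{ji}^T\in\mathbb R^{d_i\times d_j}$ indexed by the edges. Define
$$S_k(Q)=\max\Big\{\sum_{ij\in E}\operatorname{tr}(U_i^TQ_{ij}U_j):\ U_i\in\mathbb R^{d_i\times k},\ |U_i|\le1\Big\}.$$
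The objective is affine in each $U_i$, so we may require $|U_i|=1$. The value $S_\infty=\sup_kS_k$ is a semidefinite program in the block matrix $(U_iU_j^T)$.

The rank-$k$ Grothendieck constant $K_k(G)$ is the least $K$ such that $S_\infty(Q)\le KS_k(Q)$ whenever all $d_i=1$. We write $K(G)=K_1(G)$.

Given $X$, let $\xi_i(X_i)\in\mathbb R^{d_i}$ list an orthonormal basis of the centered functions of $X_i$, and put $Q^X_{ij}=\mathbb E[\xi_i\xi_j^T]$.

**Theorem 1.**
1. We have $S_k(Q^X)\le\rho_G^{(k)}(X)\le S_\infty(Q^X)$. Hence $\rho_G^{(\infty)}(X)=S_\infty(Q^X)$.
2. The gap $\tau_k(G)$ is the least $\tau$ such that $S_\infty(Q)\le\tau S_k(Q)$ for all $Q$. Restricted to binary variables, it equals $K_k(G)$.

*Proof.* See Section 6.1. ∎

In particular $\tau_k\ge K_k\ge1$, and neither quantity increases on passing to a subgraph. Witsenhausen's theorem survives on very few networks.

**Theorem 2.** We have $\tau_1(G)=1$ if and only if every component of $G$ has at most two edges.

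*Proof.* See Section 6.2. ∎

The following upper bound comes from the Gaussian truncation method of [4], [5].

**Proposition 1.** For $0<\epsilon\le1$,
$$\tau_k(G)\le(1+\epsilon)\Big(1+2\sqrt{\log(8\bar\vartheta(G)/\epsilon)/k}\Big)^2.$$

*Proof.* See Section 6.3. ∎

## 3 The Gap for General Networks

### 3.1 A Lower Bound for Every Graph

**Theorem 3.** For every graph $G$ and every $k\ge1$,
$$\tau_k(G)\ge K_k(G)\ge c\sqrt{\frac{\log\chi_v(G)}{k}}.$$

*Proof.* See Section 6.5. ∎

As in [7], we label the vertices by random points of a sphere. A rounding that reproduces their inner products has nonlinear parts that are orthogonal across edges. When $\chi_v$ is large, these parts cancel in a suitable average over each neighborhood. The average then behaves like a function on the sphere that is both bounded and linear, and such a function has small $L^2$ norm. Because the averaging is local, no expansion is needed.

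### 3.2 Optimality of the Square Root

**Theorem 4.** For every $k\ge1$ and $t\ge2$ there is a graph $G$ with $t\le\chi_v(G)\le\bar\vartheta(G)\le Ct^2$ and
$$\tau_k(G)\le C\Big(1+\sqrt{\frac{\log t}{k}}\Big).$$
Its edges carry positive weights for which no cut has more than a fraction $\frac12+\frac1t$ of the total weight.

*Proof.* See Section 6.6. ∎

Together, Theorems 3 and 4 give
$$\inf\{K(G):\chi_v(G)\ge t\}\asymp\sqrt{\log t}.$$

## 4 The Gap for Networks with a Hub and Dense Networks

A hub appears whenever one variable, such as a response, is compared with all the others. We can determine its effect on every graph.

**Theorem 5.** Let $G^+$ be obtained from $G$ by adding one or more pairwise nonadjacent vertices, each joined to all of $V$. For every $k\ge1$,
$$\tau_k(G^+)\asymp\tau_k(G)+\sqrt{\frac{\log\bar\vartheta(G)}{k}}.$$

*Proof.* See Section 6.7. ∎

On dense networks, binary variables are enough to obtain a bound in terms of $\bar\vartheta$.

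**Theorem 6.** If $G$ has minimum degree at least $\gamma|V|$, where $\gamma>0$, then
$$K_k(G)\ge c\sqrt{\frac{\log\bar\vartheta(G)}{k\log(30/\gamma)}}.$$

*Proof.* See Section 6.8. ∎

The square root is again optimal. To see this for $\gamma=1/2$, add $|V|$ vertices to a graph from Theorem 4 and apply Theorem 5.

## 5 Applications

### 5.1 The Block Length

**Corollary 1.** For every $G$ and $0<\epsilon\le1$,
$$c\log\chi_v(G)\le k_\epsilon(G)\le C\epsilon^{-2}\log(\bar\vartheta(G)/\epsilon).$$
For fixed $\epsilon$ and $\gamma$, we have $k_\epsilon(G)=\Theta(\log\bar\vartheta(G))$ on all graphs that have a hub, have minimum degree at least $\gamma|V|$, or are edge-transitive.

*Proof.* Apply Proposition 1 with $\epsilon/3$, and Theorems 3, 5 and 6. On an edge-transitive graph, averaging the Gram matrix of a vector coloring over the automorphisms gives $\chi_v=\bar\vartheta$. ∎

In the same way, a family of such networks has bounded $\tau_1$ if and only if it has bounded $\bar\vartheta$. For dense or edge-transitive families, this is also equivalent to bounded $K$.

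### 5.2 A Grothendieck Inequality Forces a Large Cut

**Corollary 2.** For every graph $G$ and all nonnegative edge weights, some cut contains at least a fraction $\frac12+e^{-CK(G)^2}$ of the total weight. The order $K(G)^2$ of the exponent is optimal.

*Proof.* Theorem 3 gives $\chi_v\le e^{CK(G)^2}$. By (2), a random hyperplane cuts each edge of an optimal vector coloring with probability at least $\frac12+\frac1{\pi(\chi_v-1)}$, as in [17]. Optimality follows from Theorem 4. ∎

Grothendieck's inequality holds on bipartite graphs. Corollary 2 is a partial converse: a graph on which it holds must be biased toward being bipartite.

### 5.3 The Role of the Alphabet

**Corollary 3.** There are graphs with $K\le3$ and arbitrarily large $\tau_1$.

*Proof.* By [10], there are graphs $G$ with $K(G)\le2$ and arbitrarily large $\bar\vartheta(G)$. Add one hub $0$. Then $\tau_1(G^+)$ is large by Theorem 5.

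To bound $K(G^+)$, take scalar weights $Q$ and unit vectors $u_i=m_iu_0+w_i$ with $w_i\perp u_0$. Their value is
$$\Big(\sum_{i\in V}Q_{0i}m_i+\sum_{ij\in E}Q_{ij}m_im_j\Big)+\sum_{ij\in E}Q_{ij}\langle w_i,w_j\rangle\le(1+K(G))\,S_1(Q).\qquad∎$$

## 6 Proofs

### 6.1 Proof of Theorem 1

Let $X^{(1)},\dots,X^{(k)}$ be the copies. If $|U_i|=1$, the functions $\phi_i=\sum_r\langle U_ie_r,\xi_i(X_i^{(r)})\rangle$ are admissible, and $\mathbb E\phi_i\phi_j=\operatorname{tr}(U_i^TQ^X_{ij}U_j)$. So $S_k(Q^X)\le\rho_G^{(k)}$.

Conversely, expand an admissible $\phi_i$ into martingale differences:
$$\phi_i=\sum_{r=1}^k\langle u_{i,r},\xi_i(X_i^{(r)})\rangle,$$
where $u_{i,r}$ depends only on $X_i^{(1)},\dots,X_i^{(r-1)}$. Since $X^{(r)}$ is independent of the earlier copies,
$$\sum_r\mathbb E|u_{i,r}|^2=1,\qquad \mathbb E\phi_i\phi_j=\sum_r\mathbb E[u_{i,r}^TQ_{ij}^Xu_{j,r}].$$
Let $U_i$ have a column $\sqrt{\mathbb P(o)}\,u_{i,r}(o)$ for each $r$ and each outcome $o$ of the $k$ copies. These matrices show that $\rho_G^{(k)}\le S_\infty(Q^X)$, which proves part 1.

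By part 1, any $\tau$ valid for all $Q$ is valid for all $X$. For the converse, fix $Q$. Take alphabets of size $d_i+1$, with bases $\xi_i$ for the uniform measures. For small $\delta>0$, let $X$ have density $1+\delta\sum_{ij\in E}\xi_i^TQ_{ij}\xi_j$ with respect to the uniform product measure. The marginals are uniform and $Q^X=\delta Q$, so $\rho_G^{(\infty)}=\delta S_\infty(Q)$.

Expanding in the product basis gives, on each edge,
$$\mathbb E\phi_i\phi_j=\sum_{\emptyset\ne A\subseteq[k]}\langle\hat\phi_{i,A},(\delta Q_{ij})^{\otimes A}\hat\phi_{j,A}\rangle,\qquad\sum_A|\hat\phi_{i,A}|^2=1.$$
Hence $\rho_G^{(k)}\le\delta S_k(Q)+O(\delta^2)$. Let $\delta\to0$. Binary variables correspond to $d_i=1$ in both directions. ∎

The function $S_k$ is the support function of the convex hull of the families $(Y_iY_j^T)_{ij\in E}$ with $Y_i\in\mathbb R^{d_i\times k}$ and $|Y_i|\le1$. The separation theorem therefore gives the following restatement.

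**Rounding criterion.** We have $\tau_k(G)\le\tau$ if and only if, for all matrices $U_i\in\mathbb R^{d_i\times m}$ with $|U_i|\le1$, there are random $Y_i\in\mathbb R^{d_i\times k}$ with
$$|Y_i|\le1,\qquad\mathbb E\,Y_iY_j^T=\tau^{-1}U_iU_j^T\quad(ij\in E).\tag{4}$$
The case $d_i=1$ characterizes $K_k(G)$. Condition (4) is closed in the pair formed by $U$ and the law of $Y$, and these laws range over a compact metric space. So the law can be selected measurably in $U$, and we may apply (4) conditionally to random $U$.

### 6.2 Proof of Theorem 2

The objective splits over components. A component with one or two edges is a star. Let $Z=U_0U_0^T$ at its center. Optimizing over the leaves gives $\sqrt{\operatorname{tr}A_1Z}+\sqrt{\operatorname{tr}A_2Z}$ for some $A_1,A_2\succeq0$. Fix $\operatorname{tr}Z=1$ and the optimal value of $\operatorname{tr}A_1Z$, and maximize $\operatorname{tr}A_2Z$ over $Z\succeq0$. With two linear constraints, some optimizer has rank $r$ with $r(r+1)/2\le2$ [18]. So $r=1$ and $S_1=S_\infty$.

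Any other graph contains one of the following three subgraphs.

*A triangle.* With $Q_{ij}=-1$, we have $S_1=1$ and $S_\infty\ge3/2$.

*A star with three leaves.* Let $d_0=2$, let the leaves have $d_j=1$, and let the $Q_{0j}$ be unit vectors at angles of $120^\circ$. Then $S_1=2$, while $U_0=I/\sqrt2$ gives $S_\infty\ge3/\sqrt2$.

*A path $1,2,3,4$.* Take $U_2=U_3=I_2/\sqrt2$, $U_1=u^T$ and $U_4=v^T$, where $u,v$ are unit vectors at an angle of $45^\circ$. Suppose that (4) holds with $\tau=k=1$. Then $\mathbb E\langle Y_2,Y_3\rangle=1$, so $Y_2=Y_3$ is a unit vector and $\mathbb EY_2Y_2^T=I/2$. Thus $\mathbb E\langle u,Y_2\rangle^2=1/2$, while $\mathbb E[Y_1\langle u,Y_2\rangle]=1/\sqrt2$. This forces $|\langle u,Y_2\rangle|=1/\sqrt2$ almost surely. The same holds for $v$, and no unit vector in the plane satisfies both conditions. ∎

### 6.3 Proof of Proposition 1

Fix a finite set $\mathcal U$ of unit vectors in $\mathbb R^m$. The *kernel* of a family of random vectors $F_i(u)$, indexed by $V\times\mathcal U$, is the collection of numbers $\mathbb E\langle F_i(u),F_j(u')\rangle$ for $ij\in E$. A kernel is *realizable* if it comes from a family in the unit ball of $\mathbb R^k$. Realizable kernels form a convex set containing zero.

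Suppose that $\lambda_{ij}\langle u,u'\rangle$ is realizable for every $\mathcal U$. Write each row of $U_i$ as a multiple of a unit vector $u$, and replace $u$ by $F_i(u)$. This gives random matrices with
$$|Y_i|\le|U_i|,\qquad\mathbb EY_iY_j^T=\lambda_{ij}U_iU_j^T.\tag{5}$$
In particular, if all $\lambda_{ij}$ equal $\lambda>0$, then $\tau_k\le1/\lambda$.

**Lemma 1 (Truncation).** Let $g$ be standard Gaussian in $\mathbb R^r$, let $h\ge1$, and let $T\ge\sqrt r+h$. The $L^2$ distance from $g/T$ to its nearest point in the unit ball is at most $e^{-h^2/4}$.

*Proof.* Gaussian concentration gives $\mathbb P(|g|>T+y)\le e^{-(h+y)^2/2}$ for $y\ge0$. So the squared distance is at most $T^{-2}e^{-h^2/2}\int_0^\infty2ye^{-y^2/2}dy\le e^{-h^2/2}$. ∎

**Lemma 2 (Repair).** Suppose that $\|Z_i(u)\|_{L^2}\le1$, that $F_i(u)$ lies in the unit ball of $\mathbb R^k$, and that $\|Z_i(u)-F_i(u)\|_{L^2}\le\delta$. Then the kernel of $Z$, divided by $1+8\bar\vartheta(G)\delta$, is realizable.

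*Proof.* Write $p=(i,u)$ and $q=(j,u')$. The vectors $a_p=(Z_p-F_p)/\delta$ and $b_p=(Z_p+F_p)/2$ lie in the unit ball of $L^2$, and
$$\mathbb E\langle Z_p,Z_q\rangle-\mathbb E\langle F_p,F_q\rangle=\delta H_{pq},\qquad H_{pq}=\langle a_p,b_q\rangle+\langle b_p,a_q\rangle.\tag{6}$$
Take $A_p,B_p$ from (3). By (2), there is an independent family of signs with $\mathbb E\sigma_i\sigma_j=-\beta$ on every edge, where $\beta\ge1/(2\bar\vartheta-2)$.

With probability $\beta/(1+\beta)$ use the family $(A_p+B_p)/2$, and otherwise use $\sigma_i(A_p-B_p)/2$. The resulting kernel is $\frac{\beta}{4(1+\beta)}H$. Hence $H/(8\bar\vartheta)$ is realizable, and the lemma follows by convexity. ∎

To prove the proposition, let $\Gamma$ be a $k\times m$ standard Gaussian matrix. Put $h=2\sqrt{\log(8\bar\vartheta/\epsilon)}$, $T=\sqrt k+h$ and $Z_i(u)=\Gamma u/T$. The kernel of $Z$ is $kT^{-2}\langle u,u'\rangle$. Lemmas 1 and 2 give $\tau_k\le(1+\epsilon)T^2/k$. ∎

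### 6.4 Two Lemmas for the Lower Bounds

Call a family $(R_i)_{i\in V}$ of square-integrable random vectors *edge-orthogonal* if $\mathbb E\langle R_i,R_j\rangle=0$ on every edge.

**Lemma 3 (Averaging).** Let $t=\bar\vartheta(G)$ or $t=\chi_v(G)$. There are a probability vector $\mu$ on $V$ and a matrix $P$, indexed by the support of $\mu$, with the following properties.

1. $P$ is self-adjoint on $L^2(\mu)$, $0\preceq P\preceq I$, $P\mathbf 1=\mathbf 1$ and $P_{ii}=1/t$. Its entries vanish on distinct nonadjacent pairs. If $t=\chi_v(G)$, all its entries can be taken nonnegative.
2. Every edge-orthogonal family satisfies
$$\mathbb E\Big|\sum_j\mu_jR_j\Big|^2\le\sum_i\mu_i\,\mathbb E|(PR)_i|^2\le\frac1t\max_j\mathbb E|R_j|^2.\tag{7}$$
3. For nonempty $A\subseteq V$, the induced subgraph satisfies $\bar\vartheta(G[A])\ge t\mu(A)$.

*Proof.* Let $B$ be optimal in (1), or in its nonnegative version, and put $\mu_i=B_{ii}$. Rows with $\mu_i=0$ vanish, and we discard them.

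For any real vector $z$, the matrix $(z_iB_{ij}z_j)$ is feasible after normalization. So $z^TBz\le t\sum_i\mu_iz_i^2$. In the nonnegative version, first replace each $z_i$ by $|z_i|$, which cannot decrease $z^TBz$. Equality holds at $z=\mathbf 1$, and hence $B\mathbf 1=t\mu$. The matrix $P_{ij}=B_{ij}/(t\mu_i)$ therefore satisfies part 1.

The first inequality in (7) is Jensen's, since $\sum_j\mu_jR_j=\sum_i\mu_i(PR)_i$. For the second, $P^2\preceq P$ bounds the middle term by $\sum_{i,j}\mu_iP_{ij}\mathbb E\langle R_i,R_j\rangle$. Only the diagonal terms of this sum survive.

For part 3, assume $\mu(A)>0$. The restriction of $B/\mu(A)$ to $A$ is feasible in (1). Its value is $t\langle\mathbf 1_A,P\mathbf 1_A\rangle_\mu/\mu(A)$, and $\langle\mathbf 1_A,P\mathbf 1_A\rangle_\mu\ge\|P\mathbf 1_A\|_\mu^2\ge\mu(A)^2$. ∎

From now on, $x=(x_i)$ denotes independent uniform points on the sphere of radius $\sqrt d$ in $\mathbb R^d$. They satisfy $\mathbb Ex_ix_i^T=I$.

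**Lemma 4 (The linear part is small).** Let $s_i$ be random vectors in the unit ball of $\mathbb R^k$, possibly depending on all of $x$. Suppose that, for a constant $\lambda$,
$$\mathbb E[\langle s_i,s_j\rangle\mid x]=\lambda\langle x_i,x_j\rangle\quad(ij\in E).\tag{8}$$
Let $w$ be a random probability vector on $V$, independent of $(x,s)$. Suppose that every edge-orthogonal family $R$ independent of $w$ satisfies
$$\mathbb E\Big|\sum_jw_jR_j\Big|^2\le15^{-d}\max_j\mathbb E|R_j|^2.$$
Then the $k\times d$ matrix $L=\sum_jw_js_jx_j^T$ satisfies $\mathbb E|L|\le12\sqrt{k/d}$.

*Proof.* For a unit vector $\theta$, consider the cap $\{y:\langle\theta,y\rangle\ge\sqrt d/2\}$. Its probability $p$ is at least $3^{-d}$, because the unit sphere has a $1$-net of at most $3^d$ points. Let $b\ge p\sqrt d/2$ be the integral of $\langle\theta,y\rangle$ over the cap, and let $\psi_\theta$ be the indicator of the cap divided by $b$. Then
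$$\mathbb E[\psi_\theta(x_j)x_j]=\theta,\qquad\mathbb E\psi_\theta\le\frac2{\sqrt d},\qquad\mathbb E\psi_\theta^2\le\frac{4\cdot3^d}{d},$$
where the first identity uses the symmetry of the cap.

Put $r_\theta(y)=\langle\theta,y\rangle-\psi_\theta(y)$. We have $\mathbb E[r_\theta(x_j)x_j]=0$ and $\mathbb Er_\theta^2=\mathbb E\psi_\theta^2-1$. Since $w_j\ge0$, $\psi_\theta\ge0$ and $|s_j|\le1$,
$$|L\theta|\le\mathbb E\psi_\theta+\Big|\sum_jw_j\big(\psi_\theta(x_j)-\mathbb E\psi_\theta\big)\Big|+\Big|\sum_jw_js_jr_\theta(x_j)\Big|.\tag{9}$$
The family in the first sum is edge-orthogonal by independence. The family in the second is edge-orthogonal because (8) gives
$$\mathbb E\big[\langle s_i,s_j\rangle r_\theta(x_i)r_\theta(x_j)\big]=\lambda\,\big|\mathbb E[r_\theta(x_i)x_i]\big|^2=0.$$
Each sum in (9) therefore has second moment at most $4\cdot5^{-d}/d$.

Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^d$ points. The expected maximum over $\mathcal N$ of the norm of either sum is at most $2/\sqrt d$. Consequently
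$$\mathbb E\|L\|_{\rm op}\le2\,\mathbb E\max_{\theta\in\mathcal N}|L\theta|\le12/\sqrt d.$$
Finally, $|L|\le\sqrt k\,\|L\|_{\rm op}$. ∎

### 6.5 Proof of Theorem 3

Write $K=K_k(G)$, $t=\chi_v(G)$ and $d=\lfloor\log t/\log15\rfloor$. Since $K\ge1$, we may assume $d\ge1$. Take $\mu$ and a nonnegative $P$ from Lemma 3.

Apply (4) to $U_i=x_i^T/\sqrt d$. This gives vectors $s_i=Y_i^T$ satisfying (8) with $\lambda=1/(Kd)$. Define
$$L_i=\sum_jP_{ij}s_jx_j^T.$$
Let $w$ be a row of $P$ drawn independently according to $\mu$. It is a probability vector, and (7) verifies the remaining hypothesis of Lemma 4. Thus
$$\sum_i\mu_i\,\mathbb E|L_i|\le12\sqrt{k/d}.\tag{10}$$

On each edge, $\mathbb E[\langle s_i,s_j\rangle\langle x_i,x_j\rangle]=\lambda\,\mathbb E\langle x_i,x_j\rangle^2=1/K$. The corresponding diagonal terms are nonnegative. Hence
$$\frac1{2K}\le\frac{1-1/t}K\le\sum_i\mu_i\,\mathbb E[s_i^TL_ix_i]\le\sum_i\mu_i\,\mathbb E|L_ix_i|.\tag{11}$$

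It remains to compare $|L_ix_i|$ with $|L_i|$. The difficulty is that $L_i$ depends on $x_i$, so we use a uniform estimate. Let $v$ range over all deterministic families of $k\times d$ matrices with $|v_j|\le\sqrt d$, and set
$$\Delta=\sup_v\sum_i\mu_i\big(|(Pv)_ix_i|-\mathbb E|(Pv)_ix_i|\big).$$
For fixed $v$ we have $\mathbb E|(Pv)_ix_i|\le|(Pv)_i|$. Every realization of $(s_jx_j^T)_j$ is an admissible $v$. So, pointwise,
$$\sum_i\mu_i|L_ix_i|\le\sum_i\mu_i|L_i|+\Delta.\tag{12}$$

We use Maurer's contraction inequality [19]. For a bounded set of tuples $(f_i)$ of vectors in $\mathbb R^k$, it gives
$$\mathbb E\sup_f\sum_i\varepsilon_i|f_i|\le\sqrt2\;\mathbb E\sup_f\sum_i\langle\eta_i,f_i\rangle,$$
where $\varepsilon_i\in\{\pm1\}$ and $\eta_i\in\{\pm1\}^k$ are independent and uniform.

Put $R_i=\eta_ix_i^T$. Symmetrize, apply this inequality conditionally on $x$, and use the self-adjointness of $P$ and Cauchy–Schwarz. We obtain
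$$\mathbb E\Delta\le2\sqrt2\,\mathbb E\sup_v\sum_i\mu_i\langle R_i,(Pv)_i\rangle\le2\sqrt{2d}\,\Big(\sum_i\mu_i\,\mathbb E|(PR)_i|^2\Big)^{1/2}.$$
The family $R$ is edge-orthogonal and $|R_i|^2=kd$. By (7) and $8d^3\le15^d\le t$,
$$\mathbb E\Delta\le d\sqrt{8k/t}\le\sqrt{k/d}.$$
Combining this with (10), (11) and (12) gives $K\ge\frac1{26}\sqrt{d/k}$. ∎

### 6.6 Proof of Theorem 4

Set
$$D=\lceil4\pi^2t^2\rceil,\qquad\delta=\frac1{24D},\qquad h=2\sqrt{\log(1/\delta)},\qquad d=\max\{2,\lceil h^2/k\rceil\}.$$
On pairs of points of $\Omega=\{\pm1\}^d$, define
$$\nu(z,z')=\frac1{2\cdot4^d}\Big(1+\frac{\langle z,z'\rangle}{\sqrt d}\Big)^2.$$
This is a symmetric probability distribution with uniform marginals. As a matrix it is positive semidefinite, which will make $\chi_v$ large. On odd functions $f,f'$ it sees only the linear parts:
$$\sum_{z,z'}\nu(z,z')f(z)f'(z')=\frac1{\sqrt d}\big\langle\mathbb E[f(z)z],\,\mathbb E[f'(z)z]\big\rangle.\tag{13}$$
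This will make $\tau_k$ small.

**Step 1: The graph.** Let $V=\Omega^N$ and $n=|V|$. For strings $i,j\in V$, let $\nu_{ij}$ be the empirical distribution of their $N$ pairs of letters. Call $(i,j)$ *typical* if $i\ne j$ and $\|\nu_{ij}-\nu\|_1\le\delta$. Since $d\ge2$, the law $\nu$ is not supported on the diagonal. We can therefore choose $N$ so that a pair drawn from $\nu^{\otimes N}$ is typical with probability at least $1-1/D$.

Draw $Dn$ independent pairs from $\nu^{\otimes N}$. Discard each pair that is atypical or has an endpoint lying in more than $4D$ of the drawn pairs. The remaining pairs are the edges of $G$, and their multiplicities are the weights. The maximum degree is at most $4D$, so $\bar\vartheta(G)\le4D+1$.

Given a pair and one of its endpoints, the number of other pairs containing that endpoint is binomial with mean at most $2D$. By Chebyshev's inequality, it reaches $4D$ with probability at most $1/(2D)$. The expected fraction discarded is thus at most $2/D$. With probability at least $1/2$, the fraction discarded is at most $4/D$.

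For each $\sigma\in\{\pm1\}^V$, the mean of $\sigma_i\sigma_j$ under $\nu^{\otimes N}$ is nonnegative, because $\nu^{\otimes N}\succeq0$. By Hoeffding's inequality, its average over the drawn pairs is at least $-2/\sqrt D$ for all $\sigma$ at once, except with probability $2^ne^{-2n}<1/2$.

Fix an outcome with both properties. For every $\sigma$, the weighted average of $\sigma_i\sigma_j$ over $E$ is at least
$$-\frac{2/\sqrt D+4/D}{1-4/D}\ge-\frac4{\sqrt D}.$$
This proves the statement about cuts. Applying (2) to an optimal vector coloring gives $\frac2{\pi(\chi_v-1)}\le\frac4{\sqrt D}$, so $\chi_v(G)\ge t$.

**Step 2: An almost exact rounding.** The convex set $\{\mathbb E[f(z)z]:\|f\|_\infty\le1\}$ has support function $\mathbb E|\langle\theta,z\rangle|$. By Khintchine's inequality this is at least $|\theta|/2$. So for each $y\in\mathbb R^d$ we can choose, measurably in $y$, a function $f_y$ on $\Omega$ with
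$$\|f_y\|_\infty\le|y|,\qquad\mathbb E[f_y(z)z]=y/2.$$
Passing to its odd part, we may take $f_y$ odd.

Now fix any finite set $\mathcal U$ of unit vectors in $\mathbb R^m$. The graph does not depend on it. Let $\Gamma$ be a $kd\times m$ standard Gaussian matrix, and let $y(u)$ be the point of the unit ball nearest to $\Gamma u/(2\sqrt{kd})$. Since $h\le\sqrt{kd}$, Lemma 1 shows that these two vectors are within $\delta$ in $L^2$.

Split $y(u)$ into blocks $y_1(u),\dots,y_k(u)\in\mathbb R^d$, and put
$$\Phi_z(u)=\big(f_{y_1(u)}(z),\dots,f_{y_k(u)}(z)\big).$$
Then $|\Phi_z(u)|\le1$, and (13) gives
$$\sum_{z,z'}\nu(z,z')\,\mathbb E\langle\Phi_z(u),\Phi_{z'}(u')\rangle=\frac{\mathbb E\langle y(u),y(u')\rangle}{4\sqrt d}.\tag{14}$$

Choose a position $r\in[N]$ uniformly, and set $F_i(u)=\Phi_{i_r}(u)$, where $i_r$ is the $r$-th letter of $i$. The kernel of $F$ on an edge is the left side of (14) with $\nu_{ij}$ in place of $\nu$. Define the error
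$$e_{ij}(u,u')=\frac{\langle u,u'\rangle}{16\sqrt d}-\mathbb E\langle F_i(u),F_j(u')\rangle.$$
By (6) and typicality, $e_{ij}$ is a linear combination of functions $\langle a(u),b(u')\rangle$ with $a,b$ in the unit ball of $L^2$. The absolute values of the coefficients sum to at most $2\delta/(4\sqrt d)+\delta\le3\delta/2$. By (3) and convexity,
$$e_{ij}(u,u')=3\delta\,\mathbb E[A^{ij}(u)B^{ij}(u')]=\frac1{8D}\,\mathbb E[A^{ij}(u)B^{ij}(u')]$$
for some $[-1,1]$-valued random variables $A^{ij}(u),B^{ij}(u')$.

**Step 3: Removing the error.** Partition $E$ greedily into $8D$ matchings, some possibly empty, and choose one uniformly. On each of its edges $ij$, assign $A^{ij}$ to $i$ and $B^{ij}$ to $j$, both multiplied by a fresh random sign attached to that edge. Assign zero to unmatched vertices. Edges outside the matching receive correlation zero, so this realizes the kernel $e$.

Mixing this family equally with $F$ realizes $\langle u,u'\rangle/(32\sqrt d)$. By (5),
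$$\tau_k(G)\le32\sqrt d\le C\big(1+\sqrt{\log t/k}\big).\qquad∎$$

### 6.7 Proof of Theorem 5

**Lower bound.** Write $\tau=\tau_k(G^+)$. We know that $\tau\ge\tau_k(G)\ge1$. So it suffices to show that $\tau\ge\frac1{12}\sqrt{d/k}$ for every integer $d\ge1$ with $15^d\le\bar\vartheta(G)$.

Let $0$ be an added vertex. Apply (4) with $U_0=I_d/\sqrt d$, with $U_i=x_i^T/\sqrt d$ for $i\in V$, and with zero at the other added vertices. The vectors $s_i=Y_i^T$ satisfy (8) on $G$. The $d\times k$ matrix $Y_0$ satisfies
$$|Y_0|\le1,\qquad\mathbb E[Y_0s_i\mid x]=\frac{x_i}{\tau d}\quad(i\in V).\tag{15}$$

Take $\mu$ from Lemma 3 with $t=\bar\vartheta(G)$. Although $P$ may have negative entries, $\mu$ is a probability vector, so (7) allows us to use $w=\mu$ in Lemma 4. For $L=\sum_i\mu_is_ix_i^T$ we obtain
$$\frac1\tau=\sum_i\mu_i\,\mathbb E[x_i^TY_0s_i]=\mathbb E\operatorname{tr}(Y_0L)\le\mathbb E|L|\le12\sqrt{k/d}.\tag{16}$$

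**Upper bound.** Let $\Gamma$ be a $k\times m$ standard Gaussian matrix. Set $h=2\sqrt{\log(8\bar\vartheta(G^+))}$ and $T=2\sqrt k+h$. Use $Z_i(u)=\Gamma u/T$ on $V$, and $Z_i(u)=\Gamma u/|\Gamma u|$ on the added vertices. Put
$$\alpha=\frac{\sqrt k}T\le\frac12,\qquad\kappa=\frac{\mathbb E|\Gamma u|}{\sqrt k}\ge\sqrt{\frac2\pi}\ge\frac12.$$
The kernel of $Z$ is $\alpha^2\langle u,u'\rangle$ on $E$ and $\alpha\kappa\langle u,u'\rangle$ on the new edges. By Lemmas 1 and 2, half of this kernel is realizable.

Fix $Q$ on $G^+$ and an optimal solution for $S_\infty(Q)$. Write its value as $a+b$, where $a$ comes from $E$ and $b$ from the new edges. By (5), $\alpha^2a+\alpha\kappa b\le2S_k(Q)$. Also $a\le\tau_k(G)S_k(Q)$, since the added vertices may be assigned zero. As $0\le\alpha/\kappa\le1$,
$$a+b=\Big(\frac\alpha\kappa a+b\Big)+\Big(1-\frac\alpha\kappa\Big)a\le\Big(\frac4\alpha+\tau_k(G)\Big)S_k(Q).$$
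Thus $\tau_k(G^+)\le\tau_k(G)+8+4h/\sqrt k$. Since $\bar\vartheta(G^+)=\bar\vartheta(G)+1$, the theorem follows. ∎

### 6.8 Proof of Theorem 6

Put $n=|V|$, $t=\bar\vartheta(G)$ and $d=\lfloor\log t/\log(30/\gamma)\rfloor$. We may assume $d\ge1$. Then $n\ge t\ge(30/\gamma)^d\ge2d/\gamma$.

Choose $d$ distinct vertices $p_1,\dots,p_d$ uniformly, and let $A$ be their common neighborhood. Each vertex lies in $A$ with probability at least $((\gamma n-d)/n)^d\ge(\gamma/2)^d$. With $\mu$ from Lemma 3, some choice therefore has $\mu(A)\ge(\gamma/2)^d$. Fix this choice. Part 3 of the lemma gives $\bar\vartheta(G[A])\ge15^d$.

Apply the scalar case of (4), with $\tau=K_k(G)$, to $U_i=x_i^T/\sqrt d$ for $i\in A$, to $U_{p_r}=e_r^T$ for $r\le d$, and to zero elsewhere. Let $Y_0$ be the matrix with rows $Y_{p_r}/\sqrt d$. Then (8) holds on $G[A]$, and (15) holds for $i\in A$. The argument for (16), applied to $G[A]$, gives $K_k(G)\ge\frac1{12}\sqrt{d/k}$. ∎

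## 7 Discussion and Conclusion

NMC has a computable many-copy limit, and vector colorings of the network control how many copies are needed to approach it. For dense networks, edge-transitive networks and networks with a hub, the answer is $\Theta(\log\bar\vartheta)$. For every graph, a large vector chromatic number forces a large Grothendieck constant, at the optimal rate $\sqrt{\log\chi_v}$.

Two questions are left open. For general graphs, we place the block length only between the orders $\log\chi_v$ and $\log\bar\vartheta$. Also, our lower bounds on the block length do not grow as $\epsilon\to0$, so we do not know whether the factor $\epsilon^{-2}$ in Corollary 1 is necessary.

## References

[1] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.* 10, 1959.

[2] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.* 28, 1975.

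[3] S. Feizi, A. Makhdoumi, K. Duffy, M. Kellis and M. Médard, "Network maximal correlation," arXiv:1606.04789.

[4] N. Alon, K. Makarychev, Y. Makarychev and A. Naor, "Quadratic forms on graphs," *Invent. Math.* 163, 2006.

[5] J. Briët, F. M. de Oliveira Filho and F. Vallentin, "Grothendieck inequalities for semidefinite programs with rank constraint," arXiv:1011.1754.

[6] B. S. Kashin and S. J. Szarek, "On the Gram matrices of systems of uniformly bounded functions," *Proc. Steklov Inst. Math.* 243, 2003.

[7] N. Alon and E. Berger, "The Grothendieck constant of random and pseudo-random graphs," *Discrete Optim.* 5, 2008.

[8] M. Laurent and A. Varvitsiotis, "Computing the Grothendieck constant of some graph classes," arXiv:1106.2735.

[9] "Quantitative bounds for graph Grothendieck constants," arXiv:2612.07169, 2026.

[10] "The lower envelope of the graph Grothendieck constant," arXiv:2612.07715, 2026.

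[11] J. Rupnik, P. Skraba, J. Shawe-Taylor and S. Guettes, "A comparison of relaxations of multiset canonical correlation analysis and applications," arXiv:1302.0974.

[12] S. Beigi and A. Gohari, "Φ-entropic measures of correlation," *IEEE Trans. Inform. Theory* 64, 2018.

[13] D. Karger, R. Motwani and M. Sudan, "Approximate graph coloring by semidefinite programming," *J. ACM* 45, 1998.

[14] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inform. Theory* 25, 1979.

[15] A. Schrijver, "A comparison of the Delsarte and Lovász bounds," *IEEE Trans. Inform. Theory* 25, 1979.

[16] J.-L. Krivine, "Sur la constante de Grothendieck," *C. R. Acad. Sci. Paris* 284, 1977.

[17] I. Balla, O. Janzer and B. Sudakov, "On MaxCut and the Lovász theta function," *Proc. Amer. Math. Soc.* 152, 2024.

[18] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.* 23, 1998.

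[19] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *Algorithmic Learning Theory*, 2016.
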